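# The Value of Orthogonality in Co-Sparse Factor Regression: A Phase Transition in the Minimax Risk under Growing Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sequential methods for co-sparse factor regression avoid the orthogonality constraints of the model. We quantify the information in these constraints. Consider $r$ factors, each involving $s$ of $p$ variables, with $r\le p/2$ and $s\to\infty$. For Gaussian errors, identity predictor covariance and a restricted isometry constant tending to zero, we find the minimax prediction risk per nonzero loading up to $o(\sigma^2\log p)$. Without orthogonality it is $2\sigma^2\log(p/s)$. With orthogonality it is unchanged if $rs/p\to0$, but it equals $2\sigma^2\log\{p/\max(r,s)\}$ if $rs/p\to\infty$. At high rank the gain is unbounded, and rules that treat each layer in isolation cannot achieve it. We obtain the corresponding formula when each factor may be correlated with a prescribed number of others. The main tool is a bound on the number of zero patterns of sparse matrices with a sparse Gram matrix, valid in every positive definite inner product. The resulting risk upper bounds hold for every design. No efficient algorithm is claimed.

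**Keywords:** minimax risk; multivariate analysis; reduced-rank regression; singular value decomposition; zero patterns

## 1 Introduction

Consider the regression of $q$ responses on $p$ predictors,
$$Y=XC^*+E, \tag{1}$$
where $X\in\mathbb R^{n\times p}$ is fixed and $E$ has independent $N(0,\sigma^2)$ entries. Reduced-rank regression (Anderson, 1951) assumes that $C^*$ has rank at most $r$. The co-sparse factor model of Mishra, Dey and Chen (2017) further assumes that
$$C^*=UDV^T,\qquad U^T\Gamma U=V^TV=I_r, \tag{2}$$
where $D$ is diagonal, $\Gamma$ is the predictor covariance, and the columns of $U$ and $V$ are sparse. Each factor thus has its own predictors and its own responses.

Sparsity and orthogonality are hard to impose together, so Mishra et al. (2017) extract one unit-rank layer at a time without the constraints. They justify this by fixed-dimensional asymptotics and by simulations of rank three, and they name a full non-asymptotic analysis as a priority. Their approach raises a basic question. Is orthogonality only a device for identification, or does it help in finding the relevant variables?

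Existing theory does not answer this. Bunea et al. (2012) and Ma et al. (2020) obtained optimal or nearly optimal rates when the factors share a common small set of variables. Uematsu et al. (2019) bounded the error of an orthogonality-constrained estimator, and Chen et al. (2020) bounded the layerwise errors of deflation methods. The closest published minimax work is that of Vu and Lei (2013) on principal subspaces with an orthonormal basis of $s$-sparse vectors. Their lower bound assumes $r(s-1)\le p-r$, which leaves room for disjoint supports. Zero and sign patterns of orthogonal matrices have also been studied for their own sake; see Curtis and Shader (2019).

We show that the answer depends on $rs/p$, the number of factors per variable. Suppose that $s\to\infty$, $r\le p/2$, $\Gamma=I$, and $X/\sqrt n$ is nearly isometric on sparse vectors. If $rs/p\to0$, orthogonality has no first-order value. If $rs/p\to\infty$, however slowly, it lowers the price of selecting a loading from $\log(p/s)$ to $\log\{p/\max(r,s)\}$, up to $o(\log p)$. The same gain remains when each factor is correlated with fewer than $s$ others.

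The result covers sparsity that grows polynomially in $p$, which is the main difficulty. In that range the supports may all intersect in many places, so the elementary rule that two orthogonal vectors cannot share exactly one coordinate excludes very little. The loadings may also have arbitrarily different magnitudes. Our argument uses only dimensions of subspaces and positive definiteness.

Section 2 sets up the model, and Section 3 states the counting theorem. Section 4 gives the risk results, and Section 5 discusses their limits. All proofs are in the Supplementary Materials below.

## 2 Factor Model and Overlap Index

Write $[p]=\{1,\dots,p\}$ and $a\vee b=\max(a,b)$. The letter $K$ denotes absolute constants that may change from line to line. We assume $p,q\ge3$.

Let $\Gamma$ be positive definite, $1\le h\le r\le p$ and $1\le s\le p$. Let $\mathcal A_\Gamma(p,r,s,h)$ be the set of real matrices $A=[a_1,\dots,a_r]$ with $p$ rows such that, for every $k$,

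- $a_k$ has at most $s$ nonzero entries, and
- $a_k^T\Gamma a_l\ne0$ for at most $h-1$ indices $l\ne k$.

For $r\le\min(p,q)$, the parameter space and the minimax risk are
$$\Theta=\{AB^T: A\in\mathcal A_\Gamma(p,r,s_u,h_u),\ B\in\mathcal A_I(q,r,s_v,h_v)\},$$
$$\mathcal M=\inf_{\hat C}\sup_{C^*\in\Theta}\ \sigma^{-2}\,\mathbb E\|X(\hat C-C^*)\|_F^2 .$$
Estimators may depend on $\sigma$ and on $\Theta$.

The choice $h_u=h_v=1$ gives model (2) with rank at most $r$. The choice $h_u=h_v=r$ keeps the sparsity and discards orthogonality. If $h_u=r$, then $\Gamma$ plays no role and need not be known.

Define the *overlap index*
$$\tau=\frac{rs^2}{p\,(s\vee h)}. \tag{3}$$
For $h\le s$, and in particular under exact orthogonality, $\tau=rs/p$. We write $\tau_u$ and $\tau_v$ for the indices of $(p,r,s_u,h_u)$ and $(q,r,s_v,h_v)$.

## 3 Counting Sparsity Patterns

The *pattern* of $A$ is the list of the supports of its columns. Let $N_\Gamma(p,r,s,h)$ be the number of patterns that occur in $\mathcal A_\Gamma(p,r,s,h)$. Sparsity alone gives
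$$\log N_\Gamma(p,r,s,h)\le rs\log(ep/s). \tag{4}$$

**Theorem 3.1.** (Pattern Count) *For every positive definite $\Gamma$, every $1\le h\le r\le p$ and every $1\le s\le p$,*
$$\log N_\Gamma(p,r,s,h)\le rs\left\{\log\frac s\tau+K\log\log p+K\tau^{-1/4}\log p\right\}. \tag{5}$$

For $h\le s$ the first term in the braces is $\log(p/r)$. The constant does not depend on the condition number of $\Gamma$.

For example, let $\log^4p\le s\le p^{0.99}$. Then the $p\times p$ orthogonal matrices with $s$-sparse columns have at most $\exp(Kps\log\log p)$ patterns. Without orthogonality, the logarithm of the number of patterns has order $ps\log p$.

The proof starts from a small random sample of columns. A typical column is orthogonal to nearly all of the sample. By exchangeability, it also satisfies nearly all of the short linear relations among the rows of the sample. Positive definiteness forces these two kinds of constraints to leave few sparse solutions.

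## 4 Theoretical Properties

### 4.1 Asymptotic Results

We consider sequences of problems under the following conditions.

**A1.** $\Gamma=I$, and there is $\rho\to0$ such that $(1-\rho)\|z\|^2\le\|Xz\|^2/n\le(1+\rho)\|z\|^2$ for every $z$ with at most $2(r\vee s_u)$ nonzero entries.

**A2.** $s_u,s_v\to\infty$ and $r\le\min(p,q)/2$.

**A3.** Either $\tau_u\to0$, or $\tau_u\to\infty$, or $h_u=r$. Likewise, either $\tau_v\to0$, or $\tau_v\to\infty$, or $h_v=r$.

Condition A1 covers orthogonal designs, and hence matrix denoising. It also holds with probability tending to one for a standard Gaussian design with $(r\vee s_u)\log p=o(n)$, so $p\gg n$ is allowed. Put
$$L_u=\begin{cases}\log(p/s_u)&\text{if }\tau_u\to0,\\ \min\{\log(p/s_u),\ \log(s_u/\tau_u)\}&\text{otherwise,}\end{cases}$$
and define $L_v$ in the same way from $(q,s_v,\tau_v)$.

**Theorem 4.1.** (Minimax Risk) *Under A1–A3,*
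$$\mathcal M=2r(s_uL_u+s_vL_v)+o(rs_u\log p+rs_v\log q).$$

To interpret the formula, take $q=p$, $s_u=s_v=s=p^{\beta+o(1)}$ and $r=p^{\alpha+o(1)}$, with $0<\alpha,\beta<1$. Without orthogonality, $\mathcal M/(4rs\log p)\to1-\beta$. In model (2),
$$\frac{\mathcal M}{4rs\log p}\ \to\ \begin{cases}1-\beta&\text{if }\alpha+\beta<1,\\ 1-\max(\alpha,\beta)&\text{if }\alpha+\beta>1.\end{cases}$$
For $\beta<1/2$, the limit jumps from $1-\beta$ to $\beta$ as $\alpha$ crosses $1-\beta$. This is not caused by weak factors or small spectral gaps. The lower bound uses singular values that are arbitrarily large and well separated.

The gain requires sharing information across layers. Suppose that $B=[I_r,0]^T$ is known, so that the $k$th response $y_k=Xa_k+e_k$ contains the $k$th layer alone. Call a rule *layerwise* if its estimate of $a_k$ depends only on $(X,y_k)$. This describes unit-rank extraction after an oracle has removed all other layers.

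**Proposition 4.2.** (Layerwise Rules) *Suppose that A1 holds, $s_u\to\infty$ and $r/p\to0$. Every layerwise rule satisfies*
$$\sup_{A\in\mathcal A_I(p,r,s_u,1)}\sigma^{-2}\,\mathbb E\|X(\hat A-A)\|_F^2\ \ge\ 2rs_u\{\log(p/s_u)-o(\log p)\}.$$

Such a rule pays the full selection price even when the true factors are exactly orthogonal.

### 4.2 A Non-Asymptotic Risk Bound

Let $d=r(s_u+s_v)$ and $\mathcal H=\log N_\Gamma(p,r,s_u,h_u)+\log N_I(q,r,s_v,h_v)$. A *joint least squares estimator* is an estimator with values in $\Theta$ whose residual sum of squares is within $\sigma^2$ of the infimum over $\Theta$.

**Theorem 4.3.** *For every design $X$, every positive definite $\Gamma$ and every $\eta\in(0,1/2]$,*
$$\mathcal M\le\frac{2\mathcal H+Kd\log(1/\eta)}{1-\eta}.$$
*Moreover, every joint least squares estimator satisfies $\sup_\Theta\sigma^{-2}\mathbb E\|X(\hat C-C^*)\|_F^2\le K(\mathcal H+d)$.*

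As an example, take model (2) with $q=p$, $r\asymp p/\log p$ and $\log^5p\le s_u=s_v=s\le\sqrt p$. By Theorems 3.1 and 4.3, joint least squares has risk $O(rs\log\log p)$ for every design. Under A1, the minimax risk without orthogonality and the worst-case risk of every layerwise rule are at least of order $rs\log p$.

## 5 Discussion

Under A1 and A2, dropping orthogonality does not change the first-order minimax risk when the factors overlap lightly. This supports the strategy of Mishra et al. (2017) at small rank. When the factors overlap heavily and $r$ is much larger than $s$, the constraints can remove most of the cost of variable selection.

The results have several limits. We do not determine the constant for bounded sparsity or at the critical scale $\tau\asymp1$. We do not know whether the $\log\log p$ term in (5) is needed. The gain on the predictor side uses a known $\Gamma$, although the gain on the response side does not. Proposition 4.2 concerns the idealized rules defined above, whereas practical sequential methods share some information through their residuals and weights.

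Our estimators are not claimed to be computable in polynomial time, and related problems with overlapping sparse components are NP-hard (Del Pia and Zhou, 2026). It would be useful to identify conditions under which an efficient algorithm realizes the gain.

## Supplementary Materials

### S.1 Four Lemmas

In Sections S.1 and S.2, orthogonality refers to the inner product $x^T\Gamma y$. For a subspace $H\subseteq\mathbb R^p$ and a set $F\subseteq[p]$, let
$$H[F]=\{x\in H:\operatorname{supp}x\subseteq F\},\qquad \operatorname{supp}H=\bigcup_{x\in H}\operatorname{supp}x .$$
A *$\delta$-sample* is a random subset of $[p]$ that contains each element independently with probability $\delta$. We call $H$ *$\delta$-thin* if a $\delta$-sample $R$ satisfies $H[R]=\{0\}$ with probability at least $1/2$.

We use two published results.

**(F1)** (Rónyai et al., 2001.) A list of $M$ real polynomials of degree at most $D$ in $v$ variables has at most $\binom{MD+v}{v}\le(MD+1)^v$ zero patterns.

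**(F2)** (Frankston et al., 2021, Theorem 1.1 in its spread form, building on Alweiss et al., 2021.) There is an absolute constant $K_0$ with the following property. Suppose that an increasing family $\mathcal F$ of subsets of $[p]$ has a random member that contains each fixed set $S$ with probability at most $\theta^{|S|}$. If $K_0\theta\log p\le\omega\le1$, then an $\omega$-sample lies in $\mathcal F$ with probability at least $1/2$.

**Lemma S.1.** *Consider $M$ matrices, each with at most $p$ columns, whose entries are polynomials of degree at most $p$ in the same $v$ real variables. Their list of ranks takes at most $(2Mp^3+1)^v$ values.*

*Proof.* A real matrix has rank at least $i$ exactly when the sum of the squares of its $i\times i$ minors is nonzero. Apply (F1) to these at most $Mp$ polynomials, which have degree at most $2p^2$. ∎

The next lemma is where positive definiteness is essential.

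**Lemma S.2.** *There is an absolute constant $K_1$ with the following property. Let $1/\log p\le\varepsilon\le1$, $\ell=\lceil2/\varepsilon\rceil$, $0<\omega\le1/4$ and $\delta=\omega/(K_1p^\varepsilon\log^3p)$. Let $H$ be a subspace, let $W$ be an $\omega$-sample, and put*
$$\Lambda=\sum_{|F|\le\ell}H[W\cup F].$$
*Then $H\cap\Lambda^\perp$ is $\delta$-thin with probability at least $0.9$.*

*Proof.* Let $b=\lceil4\ell\log(10p)\rceil\le K\log^2p$. Take independent $(\omega/b)$-samples $W_1,\dots,W_b$, coupled with $W$ so that their union lies in $W$. Choose $K_1$ so that $\omega/b\ge K_0p^\varepsilon\delta\log p$. Let $R$ be an independent $\delta$-sample.

*Claim. If $\mathcal F$ is increasing and $\mathbb P(R\in\mathcal F)\ge1/(2p)$, then some $F$ with $|F|\le\ell$ satisfies $\mathbb P(W_1\cup F\in\mathcal F)\ge1/2$.*

Choose $F$ maximal under inclusion subject to
$$\mathbb P(R\supseteq F\mid R\in\mathcal F)\ge(p^\varepsilon\delta)^{|F|}.$$
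The empty set qualifies, so $F$ exists. The left side is at most $2p\delta^{|F|}$, which gives $|F|\le2/\varepsilon$. Now condition on both $R\in\mathcal F$ and $R\supseteq F$. By maximality, $R\setminus F$ contains any fixed $S$ with probability at most $(p^\varepsilon\delta)^{|S|}$. The claim follows from (F2), applied to the family $\{S:S\cup F\in\mathcal F\}$.

We maintain a subspace $H'$ and a set $Q$, starting from $H'=H$ and $Q=[p]$. For $j\in Q$, define the increasing family
$$\mathcal F_j=\{S: j\in\operatorname{supp}H'[S\cap Q]\}.$$
*Pruning* means repeatedly deleting from $Q$ an element $j$ with $\mathbb P(R\in\mathcal F_j)<1/(2p)$, and recomputing the families, until no such element remains.

In round $t=1,\dots,b$, we first prune. We then form
$$\Lambda_t=\sum_{|F|\le\ell}H'[(W_t\cup F)\cap Q]$$
and replace $H'$ by $H'\cap\Lambda_t^\perp$.

Condition on the earlier rounds. By the claim, each $j$ that survives pruning lies in $(\operatorname{supp}\Lambda_t)\setminus W_t$ with probability at least $1/2-\omega/b\ge1/4$. The space $\Lambda_t$ has a basis of vectors with at most $\ell$ nonzero entries outside $W_t$, so $|(\operatorname{supp}\Lambda_t)\setminus W_t|\le\ell\dim\Lambda_t$. Hence
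$$\mathbb E\dim\Lambda_t\ge\frac{|Q|}{4\ell}\ge\frac{\dim H'[Q]}{4\ell}.$$
Since $\Lambda_t\subseteq H'[Q]$ and $\Gamma$ is positive definite, the update lowers $\dim H'[Q]$ by exactly $\dim\Lambda_t$. Pruning does not raise this dimension. After $b$ rounds its expectation is therefore at most $pe^{-b/(4\ell)}\le0.1$.

With probability at least $0.9$ we thus reach $H'[Q]=\{0\}$, and one further pruning empties $Q$. Fix such an outcome. Suppose that a nonzero vector $z$ of the final $H'$ is supported in $R$, and let $j$ be the first element of $\operatorname{supp}z$ to be deleted. Just before that deletion, $z\in H'[R\cap Q]$, so $R$ belongs to the family $\mathcal F_j$ of that moment. A union bound over $j$ shows that the final $H'$ is $\delta$-thin. It contains $H\cap\Lambda^\perp$, because every $\Lambda_t$ lies in $\Lambda$. ∎

The next proof uses the coin-tossing argument of Karger et al. (1995).

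**Lemma S.3.** *Suppose that a subspace $\Omega$ contains a $\delta$-thin subspace of codimension at most $\kappa$ in $\Omega$. Let $|S|\le s$, and let $R$ be a $(\delta/2)$-sample. With probability at least $(\delta/2)^s/4$,*
$$S\subseteq R\quad\text{and}\quad|\operatorname{supp}\Omega[R]|\le3(s+\kappa).$$

*Proof.* The event $S\subseteq R$ has probability at least $(\delta/2)^s$. Conditionally on it, $R$ can be generated by taking $S\cup R'$ for a $\delta$-sample $R'$, and then discarding each element of $R'\setminus S$ with probability $1/2$.

With probability at least $1/2$ we have $\dim\Omega[R']\le\kappa$, and hence $\dim\Omega[S\cup R']\le s+\kappa$. Fix such an $R'$. Starting from the space $\Omega[S\cup R']$, visit the elements $j$ of $R'\setminus S$ in turn, and impose $x_j=0$ whenever $j$ is discarded. The final space is $\Omega[R]$.

Call $j$ *live* if it is in the support of the current space when visited. Discarding a live element lowers the dimension, so at most $s+\kappa$ live elements are discarded. The coins are fair, so the expected number of live elements kept is also at most $s+\kappa$. Every element of $(\operatorname{supp}\Omega[R])\setminus S$ was live and kept. By Markov's inequality, there are at most $2(s+\kappa)$ of them with probability at least $1/2$. ∎

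The *profile* of a subspace $V$ is the function $F\mapsto\dim V[F]$ on the sets $F$ of size at most $\ell$.

**Lemma S.4.** *Let $m\le p$, and consider chains of subspaces $V_0\supseteq\dots\supseteq V_m$ in $\mathbb R^p$.*

*(a) At most $\exp(Kp\ell^2\log p)$ sequences of profiles arise from such chains.*

*(b) Let $V_i^\circ=\sum_{|F|\le\ell}V_i[F]$. Let $c_i$ be the codimension in $V_i^\circ$ of the sum of those $V_i[F]$, $|F|\le\ell$, that equal $V_{i+1}[F]$. Then $\sum_{i<m}c_i\le p\ell$.*

*Proof.* The spaces $V_i^\circ$ decrease and are spanned by $\ell$-sparse vectors. Extending bases successively from $V_m^\circ$ to $V_0^\circ$ gives at most $p$ independent $\ell$-sparse vectors $z_1,z_2,\dots$ such that each $V_i^\circ$ is spanned by an initial segment.

(a) There are at most $(p+1)^{p\ell+p+1}$ choices for the supports of these vectors and the lengths of the segments. We have $V_i[F]=V_i^\circ[F]$. The dimension of this space is the length of the $i$th segment minus the rank of that segment on the rows outside $F$. So the profiles are determined by the ranks of at most $p(p+1)^\ell$ matrices that are linear in at most $p\ell$ variables. Apply Lemma S.1.

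(b) Let $F_j=\operatorname{supp}z_j$. If $z_j\in V_i^\circ$ and $V_i[F_j]=V_{i+1}[F_j]$, then $z_j$ belongs to the sum that defines $c_i$. Hence $c_i\le\#\{j:V_i[F_j]\ne V_{i+1}[F_j]\}$. For each $j$, the space $V_i[F_j]$ can shrink at most $\ell$ times. ∎

### S.2 Proof of Theorem 3.1

Step 1 uses exchangeability as in Clarkson (1995). Step 4 borrows from Golovnev et al. (2018) the idea of applying a zero-pattern bound to the entries of only a few sparse columns.

If $\tau<1$, then (5) follows from (4). Assume $\tau\ge1$, and set
$$\varepsilon=\tau^{-1/4}\vee\frac1{\log p},\qquad t=\frac{\varepsilon s}{s\vee h},\qquad m=\lceil tr\rceil,\qquad\omega=\frac{\varepsilon tr}{4p}=\frac{\varepsilon^2\tau}{4s}.$$
Then $m\le p$ and $\omega\le1/4$. Take $\ell\le3/\varepsilon$ and $\delta$ from Lemma S.2. We have
$$\frac pt=\frac{rs}{\varepsilon\tau}\le\varepsilon^3rs,\qquad\log\frac2\delta\le\log\frac s\tau+\varepsilon\log p+K\log\log p. \tag{6}$$
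Let $P$ be the uniform distribution on the profile sequences in Lemma S.4(a). It does not depend on $A$. For each pattern, fix one matrix $A$ in the class that has this pattern.

**Step 1: sampling columns.** Draw independently an $\omega$-sample $W$, uniform indices $k_1,\dots,k_m\in[r]$, and a uniform time $i\in\{0,\dots,m-1\}$. Let $\Pi$ be the map that sets the coordinates in $W$ to zero. For every subspace $V$ and set $F$, rank–nullity gives
$$\dim V[W\cup F]=\dim V[W]+\dim(\Pi V)[F]. \tag{7}$$

For $0\le j\le m$, put $H_j=\{a_{k_1},\dots,a_{k_j}\}^\perp$, and let $\nu_j$ be the profile of $\Pi H_j$. Write
$$T=\{k_1,\dots,k_i\},\qquad H=H_i,\qquad\Lambda=\sum_{|F|\le\ell}H[W\cup F].$$
For each $k\in[r]$, let $H^{(k)}=H\cap a_k^\perp$, and let $\nu^{(k)}$ be the profile of $\Pi H^{(k)}$. We make three definitions.

- Column $k$ is *stable* if $H^{(k)}[W]=H[W]$.
- $\Lambda^{(k)}$ is the sum of the spaces $H[W\cup F]$ with $|F|\le\ell$ and $\nu^{(k)}(F)=\nu_i(F)$, and $\kappa_k=\dim\Lambda-\dim\Lambda^{(k)}$.
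- $\zeta_k=-\log P(\nu^{(k)}\mid\nu_0,\dots,\nu_i)$, where the probability is that of the next profile given the earlier ones.

Both $\Lambda$ and $\Lambda^{(k)}$ contain $H[W]$, which is the kernel of $\Pi$ on $H$. So $\kappa_k$ is unchanged if we apply $\Pi$ to both spaces.

Take $k=k_{i+1}$ and sum each of the three quantities over $i=0,\dots,m-1$. There are at most $|W|$ unstable steps, since each lowers $\dim H_i[W]$. The sum of the $\kappa$'s is at most $p\ell$, by Lemma S.4(b). The sum of the $\zeta$'s is at most $Kp\ell^2\log p$, by the chain rule and Lemma S.4(a).

Given $(W,i,k_1,\dots,k_i)$, the index $k_{i+1}$ is uniform on $[r]$. At the random time $i$, the expected sums over all $k\in[r]$ are therefore at most $r/m\le1/t$ times the expectations of these three bounds. We now use Markov's inequality with factor 4 for each sum, Lemma S.2 conditionally on $H$, and (6). Since $3/4+0.1<1$, there is an outcome for which $H\cap\Lambda^\perp$ is $\delta$-thin and
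$$\#\{k\text{ unstable}\}\le\varepsilon r,\qquad\sum_k\kappa_k\le12rs,\qquad\sum_k\zeta_k\le K\varepsilon rs\log p. \tag{8}$$
Fix such an outcome for each $A$.

**Step 2: a short record.** Since $|T|\le m-1\le tr$, we have $(s\vee h)|T|\le\varepsilon rs$. The *record* of $A$ consists of the following items.

1. The objects $W$, $i$, $T$, $\dim H[W]$, and the set of unstable columns. There are at most $e^{Kp}$ possibilities.
2. The supports of the unstable columns and of the columns in $T$. There are at most $(p+1)^{2\varepsilon rs}$ possibilities.
3. For each $l\in T$, the set of columns not orthogonal to $a_l$. There are at most $(p+1)^{\varepsilon rs}$ possibilities.
4. The profiles $\nu_0,\dots,\nu_i$. There are at most $\exp(Kp\ell^2\log p)$ possibilities.
5. The profiles $\nu^{(1)},\dots,\nu^{(r)}$.

Given item 4, the list in item 5 has probability at least $\exp(-K\varepsilon rs\log p)$ under a fixed product distribution, by (8). So it has at most $\exp(K\varepsilon rs\log p)$ possible values. By (6), the total number of records is at most $\exp(K\varepsilon rs\log p)$.

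**Step 3: enclosing the supports.** For stable $k$, let $T_k=\{l\in T:a_l\perp a_k\}$ and
$$\Omega_k=\{a_l:l\in T_k\}^\perp\cap(\Lambda^{(k)})^\perp .$$
If $\nu^{(k)}(F)=\nu_i(F)$, then stability and (7) give $H^{(k)}[W\cup F]=H[W\cup F]$. This says that $a_k\perp H[W\cup F]$. Hence $a_k\in\Omega_k$.

The space $\Omega_k$ contains $H\cap\Lambda^\perp$ with codimension at most $\kappa_k'=\kappa_k+|T\setminus T_k|$. Moreover, $\sum_k\kappa_k'\le12rs+h|T|\le13rs$.

Say that sets $R_1,\dots,R_r$ *capture* $A$ if, for every stable $k$,
$$\operatorname{supp}a_k\subseteq R_k\quad\text{and}\quad|\operatorname{supp}\Omega_k[R_k]|\le3(s+\kappa_k').$$
By Lemma S.3, independent $(\delta/2)$-samples capture each $A$ with probability at least $4^{-r}(\delta/2)^{rs}$. So some fixed sets $R_1,\dots,R_r$ capture at least this fraction of the patterns. For a captured $A$, each stable column is supported in $\operatorname{supp}\Omega_k[R_k]$, and these sets have total size at most $42rs$.

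**Step 4: counting the captured patterns.** Fix a record. Treat the nonzero entries of the columns in $T$ as variables. There are at most $\varepsilon rs$ of them.

Each $H[W\cup F]$ is the kernel of a matrix with $p$ columns whose entries are affine in these variables. By (7), the record determines the rank of that matrix. Given the rank, Cramer's rule supplies a fixed list of vectors that spans the kernel. The entries of these vectors are zeros or signed minors, and hence polynomials of degree at most $p$.

The record also specifies $T_k$ and the sets $F$ that occur in $\Lambda^{(k)}$. Therefore, for all $A$ with this record, $\Omega_k[R_k]$ is the kernel of one fixed polynomial matrix with $p$ columns and entries of degree at most $p$. A coordinate $j$ lies in the support of this kernel exactly when appending the $j$th coordinate row raises the rank.

Apply Lemma S.1 to these at most $r(p+1)$ matrices. The list of sets $\operatorname{supp}\Omega_k[R_k]$ takes at most $\exp(K\varepsilon rs\log p)$ values. Given the record and this list, there are at most $2^{42rs}$ captured patterns. Combining Steps 2–4 gives
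$$4^{-r}(\delta/2)^{rs}\,N_\Gamma(p,r,s,h)\le2^{42rs}\exp(K\varepsilon rs\log p).$$
Now (5) follows from (6) and the inequality $\varepsilon\log p\le1+\tau^{-1/4}\log p$. ∎

### S.3 Proof of Theorem 4.3

Write $\theta=XC^*/\sigma$ and $Z=E/\sigma$.

**Least squares.** For a fixed pair of patterns, $f(A,B)=XAB^T/\sigma-\theta$ is a polynomial map of degree at most two in $d$ variables, some possibly unused. Let $\mathcal S$ be the set of its nonzero values, normalized to unit length. We bound the packing numbers of $\mathcal S$ by the random separation method of Dudley (1978).

Take $M\ge2$ points of $\mathcal S$ at mutual distances at least $\xi\in(0,2]$. A uniformly random hyperplane through the origin separates any two of them with probability at least $\xi/\pi$. By a union bound, some $b=d+\lceil(2\pi/\xi)\log M\rceil$ hyperplanes avoid all the points and separate all pairs.

By Warren (1968), $b\ge d$ polynomials of degree at most two in $d$ variables have at most $(8eb/d)^d$ strict sign patterns. Thus $y=(\log M)/d$ satisfies $e^y\le8e(2+2\pi y/\xi)$, which gives $\log M\le Kd\log(4/\xi)$. Dudley's entropy integral then yields $\mathbb E\sup_{x\in\mathcal S}\langle Z,x\rangle\le K\sqrt d$.

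Let $\Xi$ be the positive part of the largest of these suprema over the $e^{\mathcal H}$ pairs of patterns. Gaussian concentration and a union bound give $\mathbb E\,\Xi^2\le K(d+\mathcal H)$. The error $\Delta=X(\hat C-C^*)/\sigma$ of joint least squares satisfies $\|\Delta\|_F^2\le2\Xi\|\Delta\|_F+1$, so $\|\Delta\|_F^2\le4\Xi^2+2$. This proves the second assertion. The same argument gives risk at most $Kd$ when the patterns are known.

**The constant 2.** For a Gaussian mean restricted to any set, under squared error loss, the minimax risk is the supremum of the Bayes risks of finitely supported priors (Strasser, 1985, Section 46). Fix such a prior. Assign to each atom one of its pairs of patterns, and let $S$ be the resulting random pair.

For $Y_\gamma=\sqrt\gamma\,\theta+Z$, let $m(\gamma)$ be the Bayes risk of estimating $\theta$, and let $m_S(\gamma)$ be the Bayes risk when $S$ is also revealed. Then $m$ is nonincreasing, $m_S\le m$, and $m_S(\gamma)\le Kd/\gamma$.

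Guo et al. (2005) proved that $\frac{d}{d\gamma}I(\theta;Y_\gamma)=m(\gamma)/2$, where $I$ is mutual information. Applying this with and without conditioning on $S$ gives
$$2\mathcal H\ge2I(S;Y_1)=\int_0^1\{m(\gamma)-m_S(\gamma)\}\,d\gamma\ge(1-\eta)m(1)-Kd\log(1/\eta).$$
The last step restricts the integral to $[\eta,1]$. Taking the supremum over priors proves the first assertion. ∎

### S.4 Proofs of Theorem 4.1 and Proposition 4.2

Put $\mathcal T=rs_u\log p+rs_v\log q$. By (4), (5), A2 and A3, we have $\mathcal H\le r(s_uL_u+s_vL_v)+o(\mathcal T)$ and $d=o(\mathcal T)$. The upper bound in Theorem 4.1 follows from Theorem 4.3, since $\eta$ is arbitrary.

The lower bound combines spike priors of the kind used for sparse normal means (Donoho et al., 1992) with a variant of the local embedding of Vu and Lei (2013). Fix $\eta\in(0,1/4)$. Since $\Theta$ is a cone, we may measure $C^*$ in units of $\sigma/\sqrt n$.

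**One spike.** Suppose that we observe $\mu x_J+Z$, where $Z$ is standard Gaussian, $J$ is uniform on at least $w$ indices, and $\|x_j\|^2\le1+\rho$ for all $j$. Take
$$\mu^2=\frac{2(1-\eta)\log w}{1+\rho}. \tag{9}$$
If $\pi_j$ denotes the posterior probability of $j$, the Bayes risk of estimating the spike vector $\mu e_J$ is $\mu^2(1-\mathbb E\pi_J)$.

Let $\phi_j$ be the likelihood ratio of hypothesis $j$ against pure noise. Under hypothesis $j$, $\log\phi_j\sim N(v/2,v)$ for some $v\le2(1-\eta)\log w$. By Chebyshev's inequality, the event $\phi_j>w^{1-\eta/2}$ has probability at most $8/(\eta^2\log w)$. On its complement, change the measure to pure noise and use $\sum_j\pi_j=1$. This gives
$$\mathbb E\pi_J\le\frac8{\eta^2\log w}+w^{-\eta/2}.$$
So the Bayes risk is $(1-o(1))\mu^2$ as $w\to\infty$.

**A prior for one side.** Drop the subscript $u$. We construct a random $(p-r)\times r$ matrix $G$. If $L<\eta\log p$, put $G=0$.

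Otherwise, choose $s'=s-\lceil\eta s\rceil$ disjoint strips of $b=\lfloor p/(2s)\rfloor$ rows each. Every column receives one spike of height $\mu$ in every strip, independently across strips. The positions are chosen in one of two ways.

(i) Suppose that $\tau\to0$. Let $c=\lfloor(s\vee h)/s\rfloor$, and split the columns into at most $c$ classes of size at most $\lceil r/c\rceil$. In each strip, each class independently chooses distinct rows for its columns, uniformly at random. Every column then shares a row with at most $s(c-1)\le h-1$ others. Given all other spikes, each spike is uniform on at least $w=b-\lceil r/c\rceil+1$ rows. Since $r/c\le2\tau p/s$, we have $\log w=L-O(1)$.

(ii) In the remaining cases, let $g=\min\{r,\ h\vee\lceil\eta s\rceil\}$, and split the columns into $\lceil r/g\rceil$ groups of size at most $g$. In each strip, give each group its own cell of
$$w=\big\lfloor b/\lceil r/g\rceil\big\rfloor\ge\lfloor pg/(4rs)\rfloor\ge\lfloor\eta e^L/4\rfloor$$
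rows. Place the spikes independently and uniformly in the cells of their groups. Then $G^TG$ is block diagonal, with blocks of size at most $g$.

In both cases, choose $\mu$ by (9).

Let $D=\lambda D_0$, where $D_0$ is any fixed positive diagonal matrix and $\lambda$ is large. In case (ii) with $g>h$, put $Q=(D^2-G^TG)^{1/2}$. This matrix is block diagonal with at most $g\le\lceil\eta s\rceil$ nonzero entries per column, and $Q^TQ+G^TG=D^2$. In all other cases put $Q=D$. In every case,
$$A=\begin{bmatrix}Q\\G\end{bmatrix}\in\mathcal A_I(p,r,s,h),\qquad Q=D+O(1/\lambda),$$
where the last estimate is for fixed dimensions.

**Both sides.** Construct $(Q',G')$ independently for the response side, and let $B=\begin{bmatrix}Q'\\G'\end{bmatrix}D^{-1}$. Then $AB^T\in\Theta$, and
$$AB^T=\begin{bmatrix}D&0\\0&0\end{bmatrix}+C_0+O(1/\lambda),\qquad C_0=\begin{bmatrix}0&G'^T\\G&0\end{bmatrix}.$$
The Bayes risk of a finite prior is translation invariant and continuous in the atoms. Letting $\lambda\to\infty$ shows that $\mathcal M$ is at least the Bayes prediction risk for $C_0$.

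Let $\tilde C_0$ be a conditionally independent draw from the posterior. The Bayes prediction risk equals $\mathbb E\|X(C_0-\tilde C_0)\|_F^2/(2n)$. Each column of $C_0-\tilde C_0$ has at most $2(r\vee s_u)$ nonzero entries. By A1, this risk is at least $(1-\rho)\mathbb E\|C_0-\tilde C_0\|_F^2/2$, which is $1-\rho$ times the Bayes risk for squared Frobenius loss.

The pairs (strip, column) on the two sides occupy disjoint sets of entries of $C_0$. For each pair, reveal all other spikes and apply the one-spike bound. A side with $L\ge\eta\log p$ contributes at least $(2-o(1))(1-\eta)rs'\log w$. A side with $G=0$ has $2rsL\le2\eta rs\log p$. Therefore
$$\mathcal M\ge2r(s_uL_u+s_vL_v)-(K\eta+o(1))\,\mathcal T .$$
Letting $\eta\to0$ completes the proof of Theorem 4.1. ∎

**Layerwise rules.** Again fix $\eta$. We may assume $\log(p/s)\ge\eta\log p$, since otherwise the desired bound holds with error at most $2\eta rs\log p$.

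Use construction (ii) with $h=1$. The cells are eventually nonempty because $r/p\to0$ and $s/p\to0$. Now permute the rows of each strip uniformly and independently. This preserves $G^TG$, so $A$ still has orthogonal columns. In the marginal distribution of any one column, however, the spikes are independent and uniform over whole strips. Choose $\mu$ by (9), with $b$ in place of $w$.

The Bayes risk of a layerwise rule is at least the sum of the $r$ marginal Bayes risks. Let $\lambda\to\infty$, and apply A1 and the one-spike bound to each column as above. The sum is at least $(2-o(1))(1-\eta)rs'\log b$. Since $\log b=\log(p/s)-O(1)$, letting $\eta\to0$ proves Proposition 4.2. ∎
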